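\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}

\title{Emptying superfluous model components: A necessary and sufficient condition for a prior to overfit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalised complexity (PC) priors are motivated by a theorem of Simpson et al.\ (2014): if the prior for the precision of a Gaussian random effect has finite mean, then its density vanishes at the base model, and it is said to overfit. In this paper, we replace that theorem by a necessary and sufficient condition for the posterior to retain a component that the truth does not need. The result covers additive latent Gaussian models of fixed dimension, with any number of overlapping components, a general likelihood and arbitrary independent proper priors. A component is retained exactly when it belongs to a set of components for which one explicit mixed moment of the precisions is finite. Otherwise its standard deviation tends to zero. We use this to characterise the priors that are safe as defaults, and find that independent PC priors avoid overfitting if and only if the design satisfies Rado's transversal condition. For the usual families of priors we also obtain the order of the Bayes factor and the limiting posterior, in which the rescaled log-precisions of the borderline components are uniform on an order polytope.
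\end{abstract}

\section{Introduction}

Additive hierarchical models are usually built generously. A spline, a spatial field or a group effect is included because it might be needed, and the modeller relies on the posterior to remove it if it is not. Whether this happens depends on the prior for the precision $\tau$ of the component.

\citet{simpson} made this question the starting point for their construction of PC priors. For a Gaussian effect, their distance to the base model is the standard deviation $d=\tau^{-1/2}$, and they say informally that a prior overfits when its density $\pi_d$ on this scale vanishes at zero. Their Theorem~1 states that
\begin{equation}\label{eq:source}
\E(\tau)<\infty\quad\Longrightarrow\quad \pi_d(0)=0 .
\end{equation}
This rules out Gamma priors for $\tau$, and supports the PC prior, under which $d$ is exponential.

Statement \eqref{eq:source} is a sufficient condition, it concerns one component, and it involves neither the data nor the posterior. We remove all three restrictions. Our main result, Theorem~\ref{thm:main}, keeps the form of a moment condition on the precisions, but it is necessary and sufficient and its conclusion is about the posterior. It confirms the verdict on Gamma priors. It also shows that the informal criterion can fail in both directions: some priors with $\E(\tau)<\infty$ do remove a superfluous component, and in some identifiable models independent PC priors remove none.

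\subsection{The models studied here}

Let the linear predictor, or its vector of coefficients in some basis, be
\begin{equation}\label{eq:model}
\eta=A_0z_0+\sum_{j=1}^k\sigma_jA_jz_j\in\R^m,\qquad \tau_j=\sigma_j^{-2},
\end{equation}
where the $A_j$ are fixed matrices and the $z_j$ are independent standard Gaussian vectors. The first term, which may be absent, holds the fixed effects. Intrinsic components enter with their usual linear constraints. The standard deviations have independent priors $\Pi_1,\dots,\Pi_k$, which are arbitrary probability measures on $(0,\infty)$. Throughout, $\E$ is a prior expectation.

Write $V_j$ for the column space of $A_j$, put $[k]=\{1,\dots,k\}$, and let
\[
U_T=V_0+\sum_{j\in T}V_j,\qquad T\subseteq[k].
\]
Without loss of generality $U_{[k]}=\R^m$. The spaces $V_j$ may overlap in any way.

The data $y_n$ enter through a likelihood $\mathcal L_n(\eta)$. We keep the latent structure fixed and let $n\to\infty$, as when cases accumulate on a fixed map, in a fixed set of groups, or for a spline with fixed knots. Let $\eta_0$ be the true value and $\Lambda_n(\eta)=\mathcal L_n(\eta)/\mathcal L_n(\eta_0)$. The following assumptions are in force throughout.

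\begin{assumption}\label{ass:lik}
There are random variables $R_n\ge1$, bounded in probability, such that with probability tending to one, for all $\eta$,
\[
R_n^{-1}\,1\{\sqrt n\|\eta-\eta_0\|\le1\}\le\Lambda_n(\eta)\le R_n\big\{(1+\sqrt n\|\eta-\eta_0\|)^{-m-1}+n^{-(m+1)/2}\big\}.
\]
\end{assumption}

This holds for regular Gaussian, Poisson and logistic regression. More generally, suppose that $\log\Lambda_n$ is concave and that $\log\Lambda_n(\eta_0+h/\sqrt n)=h^T\zeta_n-\frac12h^T\mathcal Ih+o_P(1)$ locally uniformly, with $\zeta_n=O_P(1)$ and $\mathcal I$ positive definite. For large $M$, this function is at most $-M$ on $\|h\|=M$ with high probability. It is then bounded inside that sphere and, by concavity, at most $-\|h\|$ outside it.

\begin{assumption}\label{ass:truth}
Among the spaces $U_T$ that contain $\eta_0$ there is a smallest one, denoted by $W$.
\end{assumption}

This holds under the base model $\eta_0\in V_0$, and for every $\eta_0$ if the $V_j$ are linearly independent or nested. In any design it holds for Lebesgue-almost every point of each $U_T$, because a space $U_{T'}$ that does not contain $U_T$ meets it in a proper subspace. It therefore holds almost surely if $\eta_0$ is drawn from \eqref{eq:model} with any subset of the $\sigma_j$ set to zero.

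\subsection{Outline}

Section~\ref{sec:tour} reviews earlier work. Section~\ref{sec:main} gives the main theorem and its consequences for default priors. Section~\ref{sec:props} describes the posterior and the Bayes factor in more detail, and Section~\ref{sec:ex} works through some standard models. A discussion follows in Section~\ref{sec:disc}. All proofs are in the Appendices.

\section{A short tour of earlier work}\label{sec:tour}

\subsection{Priors for variance components}

The poor behaviour of Gamma priors for precisions was documented by \citet{gelman} and \citet{fsw}. The criterion $\pi_d(0)=0$ has been carried over to P-splines by \citet{ventrucci}, and related constructions include the joint priors of \citet{fuglstad} and the Wasserstein priors of \citet{bolin}. These papers do not characterise the priors whose posterior retains a superfluous component.

The closest recent theory that we know of is due to \citet{gao}. For a normal mean of growing dimension with one global scale, whose density behaves like a power at zero, they find how the exponent enters the risk of the posterior mean. Their question and their asymptotic regime are complementary to ours.

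\subsection{Mixtures, singular models and propriety}

\citet{rousseau} proved that the extra components of an overfitted mixture are emptied if the Dirichlet parameter is small relative to the dimension of a component. We take from them the word ``emptied'' and the idea of comparing a prior exponent with a dimension. For analytic models and priors, \citet{watanabe} showed that the marginal likelihood ratio behaves like a power of $n$ times a power of $\log n$, and described the posterior after a resolution of singularities. The exponents have to be found for each model, and that theory does not cover arbitrary priors. Conditions on ranks and exponents also appear in the study of posterior propriety \citep{hobert,michalak}, where the sample size is fixed and the prior is improper.

\subsection{Power counting}

Our first step is to order the standard deviations and replace a determinant by its dominant monomial. This device comes from the theory of Feynman integrals \citep{weinberg,hepp}. See \citet{panzer} and \citet{borinsky} for its matroid and tropical forms, and \citet{arkani} for the link between logarithmic divergences and polytopes. The lattice of minimisers of a submodular function is classical \citep{fujishige}, and order polytopes were studied by \citet{stanley}. Power counting needs weights that are powers. The proof of Theorem~\ref{thm:main} uses a conditioning argument instead, which is why it needs no condition on the priors.

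\section{Overfitting priors}\label{sec:main}

\subsection{A formal definition of overfitting}

Call component $j$ \emph{superfluous} if $V_j\not\subseteq W$. Deleting all superfluous components leaves a model whose linear predictor ranges over $W$, so it still contains the truth.

\begin{definition}
Component $j$ is \emph{emptied} if $\Pi(\sigma_j>x\mid y_n)\to0$ in probability for every $x>0$. It \emph{persists} if $\Pi(\sigma_j\le x_n\mid y_n)\to0$ in probability for every sequence $x_n\to0$. The prior \emph{overfits} if some superfluous component persists.
\end{definition}

The two behaviours exclude each other. It is part of our result that nothing in between can occur.

\subsection{The moment criterion}

The design enters only through the rank function
\[
r(T)=\dim(W+U_T)-\dim W,\qquad T\subseteq[k],
\]
which counts the unneeded directions supplied by $T$. It is non-decreasing and submodular, meaning that $r(T\cup T')+r(T\cap T')\le r(T)+r(T')$. Given $P\subseteq[k]$, list its elements as $j_1,\dots,j_s$ in order of increasing precision, and define
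\begin{equation}\label{eq:G}
G_P=\prod_{i=1}^s\max(\tau_{j_i},1)^{\nu_i/2},\qquad
\nu_i=r(\{j_1,\dots,j_i\})-r(\{j_1,\dots,j_{i-1}\}).
\end{equation}
Ties do not affect the value, and $G_\emptyset=1$.

\begin{theorem}\label{thm:main}
Let $\Pi_1,\dots,\Pi_k$ be arbitrary. The sets $P$ with $\E(G_P)<\infty$ are closed under union, so there is a largest one, $P^*$. Every component in $P^*$ persists, and every other component is emptied. In particular, the prior overfits if and only if
\[
\E(G_P)<\infty\quad\text{for some non-empty set $P$ of superfluous components.}
\]
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

To compare with \eqref{eq:source}, take the elementary case of one superfluous component of rank $\nu=r(\{1\})$. The criterion is then $\E(\tau^{\nu/2})<\infty$. This forces $\pi_d(0)=0$ whenever $\pi_d$ has a limit at zero, and $\nu=2$ gives back \eqref{eq:source}. A finite mean is the exact condition only in that rank. A Gamma prior with shape $3$ on $\sigma$ has $\E(\tau)<\infty$, yet it empties the component when $\nu\ge3$. With shape $2$ it has $\E(\tau)=\infty$, yet it overfits when $\nu=1$.

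With several components the criterion cannot be checked one component at a time, since $\E(G_P)$ may be finite although it is infinite for every non-empty proper subset of $P$.

\subsection{Which priors are safe defaults?}

A default prior is chosen before the design is known. Say that a model satisfies \emph{Rado's condition} if
\begin{equation}\label{eq:rado}
r(T)\ge|T|\quad\text{for every set $T$ of superfluous components.}
\end{equation}
By the theorem of \citet{rado}, this means that one vector can be picked from each superfluous $V_j$ so that these vectors are linearly independent modulo $W$.

\begin{corollary}\label{cor:default}
Give every $\sigma_j$ the same prior, with distribution function $F$. This choice avoids overfitting
\begin{enumerate}
\item[(a)] in all models with $r(T)=\sum_{j\in T}r(\{j\})$ for all $T$, if and only if $\E(\tau^{1/2})=\infty$;
\item[(b)] in all models satisfying \eqref{eq:rado}, if and only if $\int_0^1\{F(x)/x\}^s\,x^{-1}dx=\infty$ for every integer $s\ge1$;
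\item[(c)] in all models, if and only if $\E(\tau^a)=\infty$ for every $a>0$.
\end{enumerate}
\end{corollary}

Part (b) gives the informal criterion a precise role, since $\pi_d(0)>0$ implies the integral condition. Part (c) is the sharp form of \eqref{eq:source} when the design is unrestricted. Any finite positive moment of the precision, however small its order, produces overfitting in some model, and nothing else does.

\section{Some properties of the posterior}\label{sec:props}

\subsection{Priors with power behaviour near the base model}

Say that $\Pi_j$ has \emph{index} $c_j\in(0,\infty)$ if $\Pi_j(\sigma_j\le x)\asymp x^{c_j}$ as $x\to0$, and index $\infty$ if all positive moments of $\tau_j$ are finite. The PC, half-normal and half-Cauchy priors have index $1$. Gamma and log-normal priors for $\tau_j$ have index $\infty$.

Write $c(T)=\sum_{j\in T}c_j$. For a set $Q$ of components whose priors have indices, put
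\begin{equation}\label{eq:f}
f_Q(T)=r(T)+c(Q\setminus T),\qquad T\subseteq Q.
\end{equation}
By submodularity, the minimisers of $f_Q$ are closed under union and intersection. Let $\kappa(Q)$ be the minimum value, and let $\ell(Q)$ be the number of strict inclusions in a longest chain of minimisers.

The next result reduces Theorem~\ref{thm:main} to a single moment of a single precision.

\begin{theorem}\label{thm:single}
Let $\Pi_j$ be arbitrary and let all other priors have indices. Let $Q$ be the smallest minimiser of $r(T\cup\{j\})+c([k]\setminus(T\cup\{j\}))$ over $T\subseteq[k]\setminus\{j\}$. Put $\rho=r(Q\cup\{j\})-\kappa(Q)$ and $q=\ell(Q)$. Then component $j$ persists if
\[
\E\big\{\tau_j^{\rho/2}(\log\tau_j)^q\,;\ \tau_j>1\big\}<\infty,
\]
and it is emptied otherwise.
\end{theorem}

\subsection{Large sample behaviour}

Suppose now that all priors have indices, and write $f,\kappa,\ell$ for the quantities above with $Q=[k]$. Let $\cM$ be the family of minimisers of $f$, with smallest element $T_-$ and largest element $T_+$. Fix a longest chain $T_-=T_0\subset\dots\subset T_\ell=T_+$ in $\cM$, and call $B_i=T_i\setminus T_{i-1}$ the $i$th \emph{block}. Write $l\preceq i$ if every minimiser that contains $B_i$ also contains $B_l$. The associated order polytope is
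\[
\cO=\{\xi\in[0,1]^\ell:\ \xi_l\le\xi_i\text{ whenever }l\preceq i\}.
\]

\begin{theorem}\label{thm:limit}
Let all priors have indices. Then $P^*=T_-$, and the following limits hold in probability.
\begin{enumerate}
\item[(a)] If $j\notin T_+$ and $M_n\to\infty$, then $\Pi(M_n^{-1}\le\sqrt n\,\sigma_j\le M_n\mid y_n)\to1$.
\end{enumerate}
Suppose also that, for $j\in T_+\setminus T_-$, $\Pi_j$ has a density with $\pi_j(x)/x^{c_j-1}$ tending to a finite positive limit as $x\to0$.
\begin{enumerate}
\item[(b)] The posterior of $(\log\tau_j/\log n)_{j\in T_+\setminus T_-}$ converges weakly to the law of the vector whose coordinates in $B_i$ all equal $\xi_i$, where $\xi$ is uniform on $\cO$.
\item[(c)] The posterior of $\sigma_{T_-}=(\sigma_j)_{j\in T_-}$ converges in total variation to the law proportional to $\varphi_-(\eta_0\mid\sigma_{T_-})\prod_{j\in T_-}\Pi_j(d\sigma_j)$. Here $\varphi_-$ is the Gaussian density of $A_0z_0+\sum_{j\in T_-}\sigma_jA_jz_j$ on $U_{T_-}$.
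\end{enumerate}
\end{theorem}

There are thus three kinds of component. Those outside $T_+$ vanish at the parametric rate. Those in $T_+\setminus T_-$ vanish like a random power of $n$. Those in $T_-$ behave as if the others had been deleted and $\eta_0$ had been observed without noise.

Every minimiser contains all the components that are not superfluous, since adding one of them lowers $f$. The identity $P^*=T_-$ therefore gives the following.

\begin{corollary}\label{cor:pc}
Priors with indices $c_j$ avoid overfitting if and only if $c(T)\le r(T)$ for every set $T$ of superfluous components. Independent PC priors, with any rates, avoid overfitting if and only if Rado's condition holds.
\end{corollary}

\subsection{Bayesian hypothesis testing}

Theorem~2 of \citet{simpson} gives consistency of the Bayes factor for one directly observed component, provided that the prior does not overfit. For model \eqref{eq:model} no such proviso is needed.

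\begin{theorem}\label{thm:bf}
Suppose that some component is superfluous. Let $\mathrm{BF}_n$ be the Bayes factor of the model without the superfluous components against the full model. For arbitrary priors, $\mathrm{BF}_n\to\infty$ in probability. If the priors have indices, then
\[
\log\mathrm{BF}_n=\tfrac12\kappa\log n-\ell\log\log n+O_P(1).
\]
\end{theorem}

\subsection{Distributing the variance}

Sections 6 and 8 of \citet{simpson} propose a PC prior for the total standard deviation, which is then shared among the components. Under the base model, a prior of this form does not need Rado's condition. This is the only place where we drop the independence of the $\sigma_j$.

\begin{proposition}\label{prop:joint}
Suppose that $\eta_0\in V_0$ and that $V_j\not\subseteq V_0$ for all $j\in[k]$. Let $\sigma=d\,\omega$, where $d>0$ is independent of the unit vector $\omega\in(0,\infty)^k$. If $\E(d^{-1})=\infty$, and in particular if $d$ is exponential, then every component is emptied, whatever the design and the law of $\omega$.
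\end{proposition}

\section{Some standard models}\label{sec:ex}

In each example $V_0$ is spanned by the intercept and the true predictor is constant.

\paragraph{Disease mapping.}
The BYM model on a connected graph with $m\ge4$ regions has a structured and an unstructured effect, and $r(T)=m-1$ for each non-empty $T$. Under independent PC priors $\cM=\{\emptyset\}$, so both standard deviations are of order $n^{-1/2}$. If one precision is given a Gamma prior instead, Theorem~\ref{thm:single} gives $\rho=q=0$ for the other. Both effects then persist, whichever prior is used for the second.

\paragraph{Age, period and cohort.}
Give each of the three linear trends its own variance. Cohort equals period minus age, so $r(T)=\min(|T|,2)$. The three rank-one covariance matrices are linearly independent, so the variances are identifiable from the law of $\eta$. Under independent PC priors, however, $f=3$ on proper subsets and $f=2$ on the full set. All three trends persist. The joint prior of Proposition~\ref{prop:joint} empties all three.

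\paragraph{A spline and a linear effect.}
Let a spline component of rank $\nu$ contain a linear effect, which is also included separately with a PC prior. The spline persists if and only if its precision satisfies $\E\{\tau^{(\nu-1)/2}\log\tau;\ \tau>1\}<\infty$. The logarithm in Theorem~\ref{thm:single} is therefore needed.

\paragraph{Nested polynomials.}
Let $V_j$ be the polynomials of degree at most $j$, and use PC priors. The minimisers are the sets $\{1,\dots,i\}$, $0\le i\le k$. Hence $(\log\tau_j/\log n)_{j\le k}$ converges to the order statistics of $k$ independent uniform variables, and the Bayes factor has order $n^{k/2}/(\log n)^k$.

\section{Discussion}\label{sec:disc}

Overfitting is a joint property of the priors and of the way in which the components overlap. In the models studied here, Theorem~\ref{thm:main} decides it for every choice of independent priors. For PC priors the check needs only ranks, and the answer does not depend on the user's scaling. When the check fails under the base model, a prior on the total variance repairs it.

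The results have limits. The latent dimension is fixed and the constants depend on the design, so nearly collinear components may need a large sample before the limit is a good guide. We do not treat effects whose number of levels grows with $n$, the exceptional truths excluded by Assumption~\ref{ass:truth}, or flexibility parameters other than Gaussian scales, such as the degrees of freedom of a Student-t distribution.

\appendix

\section{Reduction to the rank function}

Put $\eps=n^{-1/2}$ and $L=\log(1/\eps)$. Define
\[
u_j=\max(0,-\log\sigma_j),\qquad S_t=\{j:u_j\le t\},\qquad
w_L(u)=\exp\Big\{-\int_0^Lr(S_t)\,dt\Big\}.
\]
Let $Z_L=\E(w_L)$, and let $\mu_L$ be the law of $\sigma$ with density $w_L/Z_L$ with respect to the prior. In this notation \eqref{eq:G} becomes
\begin{equation}\label{eq:Gint}
G_P(u)=\exp\int_0^\infty\{r(P)-r(S_t\cap P)\}\,dt .
\end{equation}
Both $\log w_L$ and $\log G_P$ are non-decreasing and $m$-Lipschitz in each $u_j$.

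Constants in $\lesssim$ and $\asymp$ may depend on the design, on $\eta_0$ and on the priors, but not on $n$, $L$, $\sigma$ or the data. For symmetric matrices these symbols refer to the positive semi-definite order. We work on the event in Assumption~\ref{ass:lik}.

\subsection{The likelihood of the standard deviations}

Let $p_n(\sigma)=\E\{\Lambda_n(\eta)\mid\sigma\}$.

\begin{lemma}\label{lem:lik}
For all $\sigma$, we have $p_n(\sigma)\lesssim R_n\eps^{\dim W}w_L(u)$. Fix $M\ge1$. If $\sigma_j\le M$ for all $j$, and $\sigma_j\ge1/M$ for all $j$ that are not superfluous, then $p_n(\sigma)\gtrsim R_n^{-1}\eps^{\dim W}w_L(u)$, with a constant depending on $M$.
\end{lemma}

\begin{proof}
Write $K_j=A_jA_j^T$ and $K=K_0+\sum_j\sigma_j^2K_j$. Let $J_W$ be the orthogonal projection on $W$, and put $H=J_W+\sum_{j\ge1}e^{-2u_j}K_j$.

\emph{The determinant.} Order $[k]$ as in \eqref{eq:G}, and let $W_i=W+V_{j_1}+\dots+V_{j_i}$. On unit vectors, the quadratic form of $H$ is $\gtrsim e^{-2u_{j_i}}$ in $W_i$ and $\lesssim e^{-2u_{j_i}}$ in $W_{i-1}^\perp$. It is $\ge1$ in $W$ and $\lesssim1$ everywhere. By the Courant--Fischer theorem, $H$ has $\dim W$ eigenvalues of order one and, for each $i$, a further $\nu_i$ eigenvalues of order $e^{-2u_{j_i}}$. Hence
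\begin{equation}\label{eq:det}
\eps^m\det(H+\eps^2I)^{-1/2}\asymp\eps^{\dim W}\exp\Big\{-\sum_i\nu_i(L-u_{j_i})_+\Big\}=\eps^{\dim W}w_L(u).
\end{equation}

\emph{The upper bound.} For $\delta\ge\eps$, put $\Sigma=K+\delta^2I$ and $\psi=\eta_0^T\Sigma^{-1}\eta_0$. We claim that, uniformly in $\delta$,
\begin{equation}\label{eq:claim}
J_W\lesssim(1+\psi)\Sigma .
\end{equation}
If $\eta_0\in V_0$, then $W=V_0$ and $J_W\lesssim K_0$. Otherwise, regard $\delta^2I$ as a further component, with $\sigma_{k+1}=\delta$ and $V_{k+1}=\R^m$. Let $x$ be the largest of $\sigma_1,\dots,\sigma_{k+1}$ for which $\eta_0\in V_0+\sum_{\sigma_j\ge x}V_j$. By Assumption~\ref{ass:truth} this space contains $W$, so $\Sigma\gtrsim\min(1,x^2)J_W$.

The space $U=V_0+\sum_{\sigma_j>x}V_j$ is one of finitely many, and it does not contain $\eta_0$. Let $v$ be the unit vector along the projection of $\eta_0$ on $U^\perp$. Then $v^T\eta_0\gtrsim1$ and $v^T\Sigma v\lesssim x^2$. The Cauchy--Schwarz inequality gives $\psi\ge(v^T\eta_0)^2/v^T\Sigma v\gtrsim x^{-2}$, which proves \eqref{eq:claim}.

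It follows that $H+\eps^2I\lesssim(1+\psi)\Sigma$. As $(1+\psi)^{m/2}e^{-\psi/2}$ is bounded,
\begin{align*}
\Prob(\|\eta-\eta_0\|\le\delta\mid\sigma)
&\lesssim\E\big(e^{-\|\eta-\eta_0\|^2/(2\delta^2)}\mid\sigma\big)
=\delta^m\det(\Sigma)^{-1/2}e^{-\psi/2}\\
&\lesssim(\delta/\eps)^m\,\eps^{\dim W}w_L(u).
\end{align*}
Now use $(1+x)^{-m-1}\lesssim\sum_{i\ge0}2^{-i(m+1)}1\{x\le2^i\}$, and apply this bound with $\delta=2^i\eps$. The resulting series is geometric. The remaining term in Assumption~\ref{ass:lik} satisfies $\eps^{m+1}\le\eps^m\le\eps^{\dim W}w_L(u)$.

\emph{The lower bound.} Under the stated restrictions $J_W\lesssim K\lesssim H$, and so $\eta_0^TK^{-1}\eta_0\lesssim1$. By the symmetry of the ball,
\[
\Prob(\|\eta-\eta_0\|\le\eps\mid\sigma)\ge e^{-\eta_0^TK^{-1}\eta_0/2}\,\Prob(\|\eta\|\le\eps\mid\sigma)\gtrsim\eps^m\det(K+\eps^2I)^{-1/2}.
\]
For the last step, inscribe in the ball a cube aligned with the eigenvectors of $K$. The result follows from $K\lesssim H$ and \eqref{eq:det}.
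\end{proof}

Choose $M$ so that the box in Lemma~\ref{lem:lik} has positive prior probability. The function $w_L$ is non-increasing in each $\sigma_j$, and it depends only on the superfluous components. By independence, conditioning on the box does not decrease its mean. We obtain
\begin{equation}\label{eq:marg}
R_n^{-1}\eps^{\dim W}Z_L\lesssim\E\{\Lambda_n(\eta)\}\lesssim R_n\eps^{\dim W}Z_L,
\end{equation}
and therefore
\begin{equation}\label{eq:dom}
\Pi(\sigma\in\cdot\mid y_n)\lesssim R_n^2\,\mu_L(\cdot).
\end{equation}

The next two lemmas use only that $r$ is non-decreasing and submodular, with $r(\emptyset)=0$ and $r\le m$.

\subsection{Arbitrary priors}

Let $u^P$ denote $u$ with the coordinates in $P$ set to zero. This operation replaces $S_t$ by $S_t\cup P$.

\begin{lemma}\label{lem:dich}
For all $P,Q\subseteq[k]$,
\begin{equation}\label{eq:union}
\E(G_{P\cup Q})\le\E(G_P)\,\E\{G_{P\cup Q}(u^P)\}\le\E(G_P)\,\E(G_Q).
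\end{equation}
Hence $P^*$ exists. If $j\in P^*$, then $\sup_L\mu_L(u_j>a)\to0$ as $a\to\infty$. If $j\notin P^*$, then $\mu_L(u_j\le a)\to0$ as $L\to\infty$, for every $a$.
\end{lemma}

\begin{proof}
For $S=S_t\cap(P\cup Q)$, write
\[
r(P\cup Q)-r(S)=\{r(S\cup P)-r(S)\}+\{r(P\cup Q)-r(S\cup P)\}.
\]
By submodularity and monotonicity, the first bracket is at most $r(P)-r(S\cap P)$, and the second is at most $r(Q)-r(S\cap Q)$. The second bracket integrates to $\log G_{P\cup Q}(u^P)$. Since $G_P(u)$ and $G_{P\cup Q}(u^P)$ are independent, \eqref{eq:union} follows.

Under $\mu_L$, the conditional law of $(u_i)_{i\in P}$ given the other coordinates has a density with respect to the prior proportional to
\[
g(u)=\frac{w_L(u)}{w_L(u^P)}=\exp\int_0^L\{r(S_t\cup P)-r(S_t)\}\,dt,
\qquad\text{and}\quad 1\le g\le G_P .
\]
Taking $P=P^*$ gives $\mu_L(u_j>a)\le\E(G_{P^*};\,u_j>a)$ for $j\in P^*$. This tends to zero as $a\to\infty$.

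Now let $\E(G_P)=\infty$ and $0\le a<b\le L$. Suppose that $u_i\le b$ on $P$ and $u_i>b$ off $P$. Then $S_t\subseteq P$ for $t\le b$ and $S_t\supseteq P$ for $t\ge b$, so $g=G_P$. Conditioning on the coordinates off $P$ gives
\begin{equation}\label{eq:gap}
\mu_L(u_i\le a\text{ on }P,\ u_i>b\text{ off }P)\le\frac{e^{ma}}{\E(G_P;\ \max_{i\in P}u_i\le b)} .
\end{equation}
The right side does not depend on $L$, and it tends to zero as $b\to\infty$.

Given $a_0\ge0$ and $\gamma>0$, choose $a_0<a_1<\dots<a_{k+1}$ so that this bound is at most $\gamma$ for each pair $(a_l,a_{l+1})$ and each $P$ with $\E(G_P)=\infty$. Let $j\notin P^*$ and $u_j\le a_0$. One of the $k+1$ intervals $(a_l,a_{l+1}]$ contains no coordinate of $u$. The set $P=\{i:u_i\le a_l\}$ contains $j$, so $\E(G_P)=\infty$, and the event in \eqref{eq:gap} occurs for this pair and this set. Hence $\mu_L(u_j\le a_0)\le(k+1)2^k\gamma$ for all $L\ge a_{k+1}$.
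\end{proof}

\subsection{Priors with indices}\label{app:index}

In the proofs we replace each infinite index by $m+1$. Every minimiser in \eqref{eq:f} contains such a component both before and after the change, so the minimisers and the minimum are unaffected.

Let $\E^\circ$ be expectation when the $u_j$ are independent exponential variables with rates $c_j$. If $\log g$ is non-decreasing and $m$-Lipschitz in each coordinate, then, with constants independent of $g$,
\begin{equation}\label{eq:compare}
\E(g)\asymp\E^\circ(g).
\end{equation}
To see this, change one coordinate at a time. For a finite index, the two laws give comparable mass to every upper half-line, and hence to every set $\{g>x\}$. For an infinite index, use $g(u^{\{j\}})\le g(u)\le e^{mu_j}g(u^{\{j\}})$, and note that $e^{mu_j}$ is integrable under both laws.

We view $t\mapsto S_t$ as an increasing path of sets, and put
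\[
X_L=\int_0^L1\{S_t\notin\cM\}\,dt+\sum_j(u_j-L)_+ .
\]

\begin{lemma}\label{lem:path}
Let all priors have indices.
\begin{enumerate}
\item[(i)] $Z_L\asymp e^{-\kappa L}(1+L)^\ell$ for $L\ge0$.
\item[(ii)] $\sup_L\mu_L(X_L>M)\to0$ as $M\to\infty$.
\item[(iii)] With $\mu_L$-probability tending to one, the path on $[0,L]$ spends time at least $\sqrt L$ in each of $\ell+1$ different minimisers.
\end{enumerate}
Consequently, $P^*=T_-$.
\end{lemma}

\begin{proof}
First take the exponential law. Its density times $w_L$ is a constant multiple of
\[
e^{-\kappa L}\exp\Big[-\int_0^L\{f(S_t)-\kappa\}\,dt-\sum_jc_j(u_j-L)_+\Big].
\]
Split the domain according to the chain of sets visited during $[0,L]$. On each piece, use as variables the holding times in those sets, which sum to $L$, and the positive overshoots $u_j-L$. Any one holding time can be eliminated, with unit Jacobian.

Take $\gamma>0$ smaller than every $c_j$ and every non-zero value of $f-\kappa$. After multiplying by $e^{\gamma X_L}$, the integrand still decays exponentially in the overshoots and in the holding times outside $\cM$. If the chain contains $s\ge1$ minimisers, eliminate the holding time of one of them. The piece then contributes $\lesssim e^{-\kappa L}(1+L)^{s-1}$. A chain with no minimiser contributes $\lesssim e^{-\kappa L}$, since an additional factor decaying exponentially in $L$ absorbs the volume. As $s\le\ell+1$,
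\begin{equation}\label{eq:up1}
\E^\circ(w_Le^{\gamma X_L})\lesssim e^{-\kappa L}(1+L)^\ell .
\end{equation}

Suppose that $\ell\ge1$, and let $N_x$ be the event that fewer than $\ell+1$ minimisers are occupied for time at least $x$. Then
\begin{equation}\label{eq:up2}
\E^\circ(w_L;N_x)\lesssim e^{-\kappa L}(1+x)(1+L)^{\ell-1}.
\end{equation}
Indeed, either $s\le\ell$, or one minimiser has holding time below $x$ and we eliminate a different one.

For the lower bound, let $L\ge1$ and take a chain from $\emptyset$ to $[k]$ that passes through $\ell+1$ minimisers. Eliminate one of their holding times. Restrict the other $\ell$ to $[0,L/(k+1)]$, and all remaining holding times to $[0,1/(k+1)]$. This gives $\E^\circ(w_L)\gtrsim e^{-\kappa L}L^\ell$. For $L\le1$ we have $w_L\ge e^{-m}$. Together with \eqref{eq:up1} and \eqref{eq:compare}, this proves (i).

We return to the actual priors. Each half-open unit cube of the integer lattice in $[0,\infty)^k$ has prior mass at most a constant times its exponential mass. Two points of such a cube give paths that differ for a total time of at most $k$. Hence $\log w_L$, $X_L$ and the holding times vary by bounded amounts on the cube. It follows that \eqref{eq:up1} and \eqref{eq:up2} also hold for $\E$. Dividing by $Z_L$ gives (ii), and gives (iii) when $\ell\ge1$. When $\ell=0$, (iii) follows from (ii).

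On the event in (iii), the minimisers visited form a longest chain, which must start at $T_-$. So $u_j\le X_L$ for $j\in T_-$, and $u_j\ge\sqrt L$ for $j\notin T_-$. Comparison with Lemma~\ref{lem:dich} gives $P^*=T_-$.
\end{proof}

\section{Proofs}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:default}}\label{app:main}

By \eqref{eq:dom}, events whose $\mu_L$-probability tends to zero have posterior probability $o_P(1)$. Lemma~\ref{lem:dich} therefore shows that the components in $P^*$ persist and that the others are emptied. Removing from $P$ a component that is not superfluous leaves $G_P$ unchanged. This gives the last assertion of Theorem~\ref{thm:main}.

For the corollary, let $P$ be a set of $s\ge1$ superfluous components. In case (a), $G_P=\prod_{j\in P}\max(\tau_j,1)^{r(\{j\})/2}$, and each exponent is at least $1/2$. This gives sufficiency, and a single component of rank one gives necessity.

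In general $G_P\ge\exp\{r(P)\min_{j\in P}u_j\}$, and
\[
I(s,\nu):=\E\exp\Big(\nu\min_{j\in P}u_j\Big)=1+\nu\int_0^1F(x)^sx^{-\nu-1}dx .
\]
Equality $\E(G_P)=I(s,\nu)$ holds in the model with $A_0=0$, $A_1=\dots=A_s=I_\nu$, $\eta_0=0$ and Gaussian data. Hence the property in (b) holds if and only if $I(s,s)=\infty$ for all $s$, as claimed. Likewise, the property in (c) holds if and only if $I(s,1)=\infty$ for all $s$.

If $\E(\tau^a)<\infty$, then $F(x)\lesssim x^{2a}$, and $I(s,1)<\infty$ once $2as>1$. Conversely, if $I(s,1)<\infty$, then $F(x)^s/(2x)\le\int_x^{2x}F(t)^st^{-2}dt\lesssim1$ for $x\le1/2$. So $\E(\tau^a)<\infty$ for $0<a<1/(2s)$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

On $[k]\setminus\{j\}$, consider the rank function $r'(T)=r(T\cup\{j\})-r(\{j\})$. Its functions \eqref{eq:Gint} are $G'_T(u)=G_{T\cup\{j\}}(u^{\{j\}})$. By Lemma~\ref{lem:path} applied to $r'$, the set $Q$ is the largest one with $\E(G'_Q)<\infty$.

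We first show that $j\in P^*$ if and only if $\E(G_{Q\cup\{j\}})<\infty$. The ``if'' part is the definition of $P^*$. If $j\in P^*$, then $G'_{P^*\setminus\{j\}}\le G_{P^*}$, so $P^*\setminus\{j\}\subseteq Q$. Thus $P^*\cup Q=Q\cup\{j\}$. The first inequality in \eqref{eq:union} and monotonicity now give $\E(G_{Q\cup\{j\}})\le\E(G_{P^*})\E(G'_Q)<\infty$.

Next fix $u_j=v$, and split the integral \eqref{eq:Gint} at $v$:
\[
G_{Q\cup\{j\}}(u)=e^{v\,r(Q\cup\{j\})}\times\exp\Big\{-\int_0^vr(S_t\cap Q)\,dt\Big\}\times G'_Q\big((u-v)_+\big).
\]
By \eqref{eq:compare}, we may integrate the coordinates in $Q$ under the exponential law, at the cost of constants that do not depend on $v$. The second factor is a function of $(\min(u_i,v))_{i\in Q}$. Given this vector, the variables $(u_i-v)_+$ are independent, and each is either zero or exponential with rate $c_i$. The conditional mean of the third factor therefore lies between $1$ and $\E^\circ(G'_Q)<\infty$. The mean of the second factor is given by Lemma~\ref{lem:path}(i) on the ground set $Q$. Hence
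\[
\E(G_{Q\cup\{j\}}\mid u_j=v)\asymp e^{\rho v}(1+v)^q,\qquad v\ge0.
\]
Since $u_j=\frac12\log\max(\tau_j,1)$, the result follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

The identity $P^*=T_-$ is part of Lemma~\ref{lem:path}.

\emph{Step 1: the blocks.} For $T\in\cM$, the set $T_{i-1}\cup(T\cap T_i)$ is a minimiser lying between $T_{i-1}$ and $T_i$. So $T$ contains all of $B_i$ or none of it. Let $D_i$ be the smallest minimiser containing $B_i$. Then $D_i=T_-\cup\bigcup_{l\preceq i}B_l\subseteq T_i$. In particular, $l\preceq i$ implies $l\le i$, and $\cO$ has positive volume.

The set $D_i\setminus B_i=D_i\cap T_{i-1}$ is also a minimiser. Every minimiser $T$ contains all components that are not superfluous, so $W\subseteq U_T$. Since $f$ is constant on $\cM$,
\begin{equation}\label{eq:dim}
\dim U_{T'}-\dim U_T=c(T'\setminus T)\qquad\text{for $T\subseteq T'$ in $\cM$}.
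\end{equation}
Put $E_0=U_{T_-}$. For $1\le i\le\ell$, let $E_i$ be a complement of $U_{D_i\setminus B_i}$ in $U_{D_i}$. Let $E_{\ell+1}$ be a complement of $U_{T_+}$ in $\R^m$. We have $U_{T_i}=U_{T_{i-1}}+E_i$. By \eqref{eq:dim}, $\dim E_i=c(B_i)$ and this sum is direct. Therefore
\begin{equation}\label{eq:split}
\R^m=\bigoplus_{i=0}^{\ell+1}E_i,\qquad U_{D_i}=E_0\oplus\bigoplus_{l\preceq i}E_l\quad(1\le i\le\ell).
\end{equation}
In the second identity the left side contains the right, and the dimensions agree by \eqref{eq:dim}. Let $J_i$ be the projection on $E_i$ along the other summands, and put $B_{\ell+1}=[k]\setminus T_+$. By construction, the spaces $J_iV_j$, $j\in B_i$, span $E_i$ for $1\le i\le\ell+1$.

\emph{Step 2: localisation.} Pick a representative $j_i\in B_i$ for $1\le i\le\ell$, and put $a_i=-\log\sigma_{j_i}$. Define the scales $\theta_0=1$, $\theta_i=e^{-a_i}$ and $\theta_{\ell+1}=\eps$. For $j\in B_i$ put $b_j=\sigma_j/\theta_i$, so that $b_{j_i}=1$. We use $(\sigma_{T_-},a,b)$ as coordinates.

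Let $\cO_L$ be the set of $a\in L\cO$ for which $0,a_1,\dots,a_\ell,L$ are pairwise at least $\sqrt L$ apart. Define the product set
\[
\cG_M=\big\{a\in\cO_L,\ \text{all coordinates of $\sigma_{T_-}$ and $b$ lie in }[e^{-M},e^M]\big\}.
\]
Suppose that $X_L\le M<L$ and that the event in Lemma~\ref{lem:path}(iii) occurs. The minimisers visited run from $T_-$ to $T_+$, adding one block at a time in an order compatible with $\preceq$. All other time is spent outside $\cM$. Hence $u_j\le M$ on $T_-$, the coordinates within each of $B_1,\dots,B_\ell$ differ by at most $M$, $|u_j-L|\le M$ off $T_+$, and $a\in\cO_L$. Also, $\mu_L(\sigma_j>e^M)\le\Pi_j(\sigma_j>e^M)$, because $w_L$ is non-increasing in $\sigma_j$. Therefore
\begin{equation}\label{eq:loc}
\lim_{M\to\infty}\limsup_{L\to\infty}\mu_L(\cG_M^c)=0 .
\end{equation}
With \eqref{eq:dom}, this proves (a).

\emph{Step 3: the likelihood on $\cG_M$.} Fix $M$ and put $\Delta=\sum_i\theta_iJ_i$. Let $j\in B_i$. By \eqref{eq:split}, if $l\ne i$ and $J_lA_j\ne0$, then $\theta_i/\theta_l\le e^{-\sqrt L}$ on $\cG_M$. Hence $\sigma_j\Delta^{-1}A_j=b_jJ_iA_j+o(1)$. Here and below, $o(1)$ is deterministic and uniform on $\cG_M$.

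The covariance of $\Delta^{-1}\eta$ given $\sigma$ is thus $\Gamma_n=\Gamma+o(1)$, where $\Gamma$ is the covariance of
\[
\Big(A_0z_0+\sum_{j\in T_-}\sigma_jA_jz_j\Big)+\sum_{i=1}^{\ell+1}\Big(\sum_{j\in B_i}b_jJ_iA_jz_j\Big).
\]
The bracketed vectors are independent, and they are non-degenerate in $E_0,\dots,E_{\ell+1}$ respectively. So $\Gamma$ ranges over a compact set of positive definite matrices, and it does not depend on $a$. Write $\varphi_\Gamma$ for the centred Gaussian density with this covariance.

In the integral defining $p_n(\sigma)$, the region $\|\eta-\eta_0\|>1$ contributes at most $2R_n\eps^{m+1}$. On the rest, substitute $\eta=\eta_0+\eps h$, and note that $\Lambda_n\lesssim R_n(1+\|h\|)^{-m-1}$ there. We have $\Delta^{-1}\eta_0=\eta_0$, $\eps\Delta^{-1}=J_{\ell+1}+o(1)$ and $\det\Delta\le1$. The difference
\[
\varphi_{\Gamma_n}(\eta_0+\eps\Delta^{-1}h)-\varphi_\Gamma(\eta_0+J_{\ell+1}h)
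\]
is bounded for large $n$, and it is $o(1)$ for each $h$. Dominated convergence gives
\[
p_n(\sigma)=\frac{\eps^m}{\det\Delta}\Big\{\int_{\|h\|\le1/\eps}\Lambda_n(\eta_0+\eps h)\,\varphi_\Gamma(\eta_0+J_{\ell+1}h)\,dh+R_n\,o(1)\Big\}.
\]
The integral is $\gtrsim R_n^{-1}$, by Assumption~\ref{ass:lik}. By independence, $\varphi_\Gamma(\eta_0+J_{\ell+1}h)$ is $\varphi_-(\eta_0\mid\sigma_{T_-})$ times a function of $(b,h)$. Since $\dim E_i=c(B_i)$ for $1\le i\le\ell$, we obtain, uniformly on $\cG_M$,
\begin{equation}\label{eq:factor}
p_n(\sigma)=\{1+o_P(1)\}\,\exp\Big\{\sum_{i=1}^\ell c(B_i)a_i\Big\}\,\varphi_-(\eta_0\mid\sigma_{T_-})\,Y_n(b)
\end{equation}
for some positive random function $Y_n$.

\emph{Step 4: the prior on $\cG_M$.} For $1\le i\le\ell$, the prior density of block $B_i$ in the new coordinates is a constant times
\[
\{1+o(1)\}\,e^{-c(B_i)a_i}\prod_{j\in B_i}b_j^{c_j-1}.
\]
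The exponential factors cancel those in \eqref{eq:factor}. So the posterior conditioned on $\cG_M$ is within $o_P(1)$, in total variation, of a product measure. Under that measure $a$ is uniform on $\cO_L$, and $\sigma_{T_-}$ has the law in (c) restricted to the box with sides $[e^{-M},e^M]$.

The volume of $\cO\setminus L^{-1}\cO_L$ tends to zero, and $\log\tau_j/\log n=a_i/L+O(M/L)$ for $j\in B_i$. Letting $M\to\infty$, and using \eqref{eq:loc} and \eqref{eq:dom}, proves (b).

The same passage to the limit proves (c), provided that the measure in (c) has finite mass. If it did not, then any fixed box would carry an arbitrarily small share of the mass of a larger box. The posterior probability of the fixed box would then tend to zero, contrary to \eqref{eq:loc} and \eqref{eq:dom}. \qed

\subsection{Proof of Theorem~\ref{thm:bf}}

The reduced model has the form \eqref{eq:model} on the space $W$. It satisfies both assumptions, and its rank function is zero. Applying \eqref{eq:marg} to both models gives $\log\mathrm{BF}_n=-\log Z_L+O_P(1)$. We have $w_L\le1$, and $w_L\to0$ pointwise because $r([k])\ge1$. So $Z_L\to0$. The expansion follows from Lemma~\ref{lem:path}(i) with $L=\frac12\log n$. \qed

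\subsection{Proof of Proposition~\ref{prop:joint}}

Lemma~\ref{lem:lik} does not involve the prior. All components are superfluous, so its lower bound holds whenever $d\le1$. Let $\bar w(d)$ be the mean of $w_L$ over $\omega$ at $\sigma=d\,\omega$. This is a non-increasing function of $d$.

Fix $x\in(0,1]$ and let $\sqrt k\,\eps\le d\le x$. Put $s=\log(x/d)$, and let $u$ correspond to $x\omega$, so that $u+s$ corresponds to $d\,\omega$. Since $\max_j\omega_j\ge k^{-1/2}$, we have $\min_ju_j\le L-s$. Hence $r(S_t)\ge1$ for $t\ge L-s$, and
\[
w_L(u+s)=w_{L-s}(u)\ge e^sw_L(u).
\]
Thus $\bar w(d)\ge(x/d)\,\bar w(x)$, and Lemma~\ref{lem:lik} gives
\[
\Pi(d>x\mid y_n)\lesssim\frac{R_n^2}{\E(x/d;\ \sqrt k\,\eps\le d\le x)} .
\]
The denominator tends to infinity, and $\sigma_j\le d$ for every $j$. \qed

\end{document}
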